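# HOW MANY ORDER STATISTICS ARE NEEDED TO ESTIMATE THE TAIL INDEX OF A DISTRIBUTION?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified Pickands estimator reaches the optimal rate for the tail index with two order statistics, but its tuning requires knowledge of the second order behaviour of the tail. This paper determines how many order statistics of an i.i.d. sample are needed without that knowledge, when each rank may depend on the values already read. On Hall's class the answer is six. For each distribution in the class, six order statistics give any prescribed fraction of the optimal asymptotic mean squared error of Hill's estimator, while no estimator that reads five attains even its rate on the whole class. Under second order regular variation with nonzero index, the number needed is of order $\log\log n$, and the trade-off with the number of rounds of reading is found. When the remainder is only bounded by a power with unknown exponent, the number needed for the adaptive rate is of order $\log n/\log\log\log n$.

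**Keywords** Tail index, Selected order statistics, Adaptive estimation, Mean squared error, Lower bounds

**2020 MR Subject Classification** 62G32, 62G30, 62L05

## §1. Introduction

Let $F$ be a distribution function on $(0,\infty)$ with $1-F\in RV_{-1/\gamma}$, $\gamma>0$, and let $X_{1,n}\le\cdots\le X_{n,n}$ be the order statistics of an i.i.d. sample from $F$. We call $Y_k=\log X_{n-k+1,n}$ the value of *rank* $k$. Hill's estimator [12] of $\gamma$ and the modified Pickands estimator of Cheng and Pan (see [16]) are
$$\widehat H_n=\frac1k\sum_{i=1}^kY_i-Y_{k+1},\qquad \widehat P_{n,d}=\frac{Y_{k_1}-Y_{k_2}}{\log d},\quad \frac{k_2}{k_1}\to d>1 .$$
Their accuracy depends on the remainder $R$ in
$$\psi(t):=\log F^{\leftarrow}(1-e^{-t})=c+\gamma t+R(t). \tag{1.1}$$
Three assumptions on $R$ are in common use. In each of them $\alpha>0$.

* *Hall's class* $\mathcal H$: $R(t)\sim De^{-\alpha t}$ for some $\alpha$ and some $D\ne0$.
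* *The second order class* $\mathcal S\supset\mathcal H$: $R$ is ultimately of one sign, and for some $\alpha$ we have $R(t+x)/R(t)\to e^{-\alpha x}$ for all $x$. This is condition (2.1) of [16] with $\alpha>0$ (see [9, Theorem B.2.2]).
* *The classes* $\mathcal W_\alpha$: $R(t)=O(e^{-\alpha t})$.

Put $t_k=\log(n/k)$. For $F\in\mathcal S$, the optimal asymptotic mean squared error of $\widehat H_n$ is
$$\mu_n(F)=\min_{k\le n/\log n}\Big\{\frac{\gamma^2}k+\Big(\frac{\alpha R(t_k)}{1+\alpha}\Big)^2\Big\}. \tag{1.2}$$
Pan [16] compared this with the corresponding quantity for $\widehat P_{n,d}$, which has the same order. Thus two order statistics give the rate that is optimal in the sense of [7, 10]. However, the right ranks depend on the unknown $R$. We ask how many order statistics are needed when the cost of finding these ranks is counted.

Estimation from a few selected order statistics goes back to Mosteller [15], and Toda and Wang [17] treat tabulated Pareto tails. These works concern parametric models. The data-driven methods of [2, 6, 8, 11] allow an unknown $R$, but they use all the order statistics above a threshold. So does the method of [13], which compares Hill estimators on a grid of logarithmic size. The closest work is that of Carpentier and Kim [5]. From exceedance counts at about $\log n$ thresholds they obtain the rate $(\log\log n/n)^{\alpha/(2\alpha+1)}$ on $\mathcal W_\alpha$ with $\alpha$ unknown, and they show that it is optimal in the adaptive minimax sense. We know of no earlier lower bound on the number of order statistics needed for adaptation.

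An **$(m,r)$-estimator**, where $1\le r\le m$, works in at most $r$ rounds. In each round it names some ranks and is told their values. It reads at most $m$ values in all, and then returns $T_n$. The ranks and $T_n$ may be any measurable functions of $n$, the values already read, and an independent random seed. So $r=1$ corresponds to a table whose ranks are fixed in advance, and $r=m$ to fully sequential reading. We say that $(T_n)$ *attains* the rate $\delta_n(F)$ on a class if $T_n-\gamma=O_P(\delta_n(F))$ for every $F$ in the class.

We first show that on $\mathcal H$ six order statistics beat the optimally tuned Hill estimator by any given factor (Section 3). We then show that five cannot attain its rate on $\mathcal H$, and that one or two rounds require an unbounded number (Section 4). On $\mathcal S$ the rate $\mu_n^{1/2}$ is attainable if and only if $(m/r)(\log n)^{-1/r}$ stays away from zero (Section 5). For the rate of [5] on all the classes $\mathcal W_\alpha$, the number needed is of order $\log n/\log\log\log n$ (Section 6). Section 7 compares the estimators and the classes. The lemmas are collected in Section 2.

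As in [16], $F$ is fixed while $n\to\infty$. The case $\alpha=0$ is not treated.

## §2. Lemmas and Notation

Write $L=\log n$, $\lambda=\log L$ and $l(t)=c+\gamma t$. The letter $C$ denotes constants not depending on $n$. We may assume that $Y_k=\psi(E_k)$, where $E_1>\cdots>E_n$ is an ordered standard exponential sample.

For $F\in\mathcal S$, the ratio $R(t+x)/R(t)$ converges locally uniformly in $x$, and $|R(t)|\sim e^{-\varphi(t)}$ for some $C^1$ function with $\varphi'\to\alpha$ (see [1, Chapter 1]). For large $n$ define $t^*$ and $\delta_n$ by
$$2\varphi(t^*)+t^*=L,\qquad \delta_n=e^{-\varphi(t^*)}=(e^{t^*}/n)^{1/2}. \tag{2.1}$$
Then $t^*\sim L/(2\alpha+1)$. Considering $t_k\le t^*$ and $t_k\ge t^*$ separately in (1.2) gives $\mu_n\asymp\delta_n^2$.

**Lemma 2.1.** (a) *For $0<y\le1$, $P(|E_k-t_k|>y)\le2e^{-ky^2/3}$.*

(b) *For $p\ge2$, $\|\max_{k\ge K}|E_k-t_k|\|_p\le C_pK^{-1/2}$.*

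(c) *Every moment of*
$$\Omega(\tau)=1+\max_k\frac{\sqrt k\,|E_k-t_k|}{1+|t_k-\tau|}$$
*is bounded uniformly in $n$ and $\tau$.*

(d) *If $K\to\infty$ and $\varepsilon_n\to0$, then*
$$\Big\|\max_{|k/K-1|\le\varepsilon_n}|(E_k-t_k)-(E_K-t_K)|\Big\|_2=o(K^{-1/2}).$$

**Proof.** Part (a) is Chernoff's bound for the numbers of observations above $t_k\pm y$. By Rényi's representation, $E_k=\sum_{i=k}^ne_i/i$ with independent standard exponential $e_i$, and $|\mathbb EE_k-t_k|\le1/k$. The inequalities of Doob and Rosenthal give (b) and (d). For (c), apply (b) to each block $2^j\le k<2^{j+1}$ and add the $p$-th moments.

By (a), the event
$$G_n=\{|E_k-t_k|\le L/\sqrt k\ \text{ for all }k\ge L^2\}$$
satisfies $P(G_n^c)\le2ne^{-L^2/3}$, which is smaller than every power of $1/n$.

**Lemma 2.2.** *Let $\gamma\ge1$, $\varepsilon\le1/2$ and $2K\le n$. Let $\psi$ be a $C^1$ function with $|\psi(\tau)-l(\tau)|\le\varepsilon$ and $|\psi'-\gamma|\le\varepsilon$ on $[\tau,\infty)$. Given $(E_k)_{k\ge2K}$ with $E_{2K}=\tau$, the laws of $(\psi(E_k))_{k\le K}$ and $(l(E_k))_{k\le K}$ differ by at most $C\varepsilon\sqrt K$ in total variation, where $C$ is absolute.*

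**Proof.** The variables $x_k=E_k-\tau$, $k<2K$, form an ordered standard exponential sample. Put $h(x)=(\psi(\tau+x)-\psi(\tau))/\gamma$. The squared Hellinger distance between the exponential law and its image under $h$ is
$$\int_0^\infty e^{-x}\Big(1-\sqrt{h'(x)}\,e^{(x-h(x))/2}\Big)^2dx\le C\varepsilon^2 .$$
Hence replacing every $h(x_k)$ by $x_k$ costs at most $C\varepsilon\sqrt K$.

It remains to shift $(x_1,\dots,x_K)$ by a constant of size at most $\varepsilon$. The differences $x_k-x_K$, $k<K$, are independent of $x_K$. Since $e^{-x_K}$ has the Beta$(K,K)$ law, $x_K$ has a unimodal density bounded by $C\sqrt K$. So the shift also costs at most $C\varepsilon\sqrt K$.

The lower bounds use three sets of parameters $\theta=(c,\gamma,\alpha,u)$. In all of them $|c|<1$, $1<\gamma<2$, and $u$ is a function on $[0,\infty)$ with $\|u\|<1/10$.

* $\Theta_H$: $\alpha>1$, $u\in C^2$ has a finite limit, $u'\to0$, and $\|u\|=\sup|u|+\sup|u'|+\sup|u''|$.
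* $\Theta_S$: $\alpha=2$ is fixed, $u\in C^2$, $u'\to0$, and $\|u\|=|u(0)|+\sup|u'|+\sup|u''|$.
* $\Theta_W$: $1<\alpha<2$, $u\in C^1$, $u\to0$, $u'\to0$, and $\|u\|=\sup|u|+\sup|u'|$.

Each is an open subset of a Banach space. On the first two we put
$$\psi_\theta=l-e^{-\varphi},\qquad \varphi(t)=\alpha t+u(t),$$
and define $t^*$ and $\delta_n$ by (2.1). These distributions belong to $\mathcal H$ and $\mathcal S$ respectively. On $\Theta_W$ we put $\psi_\theta=l+e^{-\alpha t}u$, which gives a member of $\mathcal W_\alpha$, and $\delta_n=(\lambda/n)^{\alpha/(2\alpha+1)}$.

The next lemma is the classical uniform boundedness argument. Similar passages from individual to worst-case errors are used in information-based complexity [18].

**Lemma 2.3.** *Suppose that $(T_n)$ attains the rate $\delta_n$ on one of these sets. Then every nonempty open subset contains a ball $B$ such that, for some $N$,*
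$$P_\theta(|T_n-\gamma|>N\delta_n(\theta))\le0.01\qquad(\theta\in B,\ n\ge N). \tag{2.2}$$

**Proof.** By Scheffé's lemma, the law of the sample is continuous in $\theta$ in total variation. Also $\gamma$ and $\delta_n$ are continuous. So the probability in (2.2) is lower semicontinuous, and the set of $\theta$ for which the inequality holds for all $n\ge N$ is relatively closed. These sets, for $N=2,3,\dots$, cover the parameter set. Apply Baire's theorem.

We call such a ball *good*, and write $B'$ for the concentric ball of half the radius. Ranks are listed in the order of reading, with a fixed order inside each round. The following lemma says that an estimator must find the right level before its last reading.

**Lemma 2.4.** *Let $T_n$ read at most $m_n$ values, and let $B$ be a good ball in $\Theta_H$ or $\Theta_S$. There is $w$ such that, for large $n$ and all $\theta\in B'$,*
$$P_\theta\big(|t_k-t^*(\theta)|\le w\ \text{ for one of the first }m_n-1\text{ ranks }k\big)\ge0.98 .$$

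**Proof.** Fix $\theta\in B'$ and write $\delta=\delta_n(\theta)$. Call $\{k:|t_k-t^*|\le w\}$ the *window*. All estimates below are uniform on $B'$, and $C$ does not depend on the large constants $M$ and $w$.

Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $s=t^*-w+1$. For $z=(a,b)$ uniform on $[0,Mw]\times[0,M]$, let
$$\psi_z(t)=\psi_\theta(t)+\delta\,(a+b(t-s))\,\chi(t-s).$$
This function has parameter $(c+\delta(a-bs),\ \gamma+b\delta,\ \alpha,\ u-\log(1+v))$, where
$$v(t)=\delta e^{\varphi(t)}(a+b(t-s))(1-\chi(t-s)).$$
For $t\le t^*$ we have $\delta e^{\varphi(t)}\le e^{-0.9(t^*-t)}$. Hence $v,v',v''$ are bounded by $CMwe^{-0.9w}$. So the new parameter lies in $B$ when $w$ is large in terms of $M$, and $n$ is large. It has the same $t^*$ and $\delta$, because $v=0$ on $[s+1,\infty)$.

Put $K_1=\lceil ne^{-t^*-w}\rceil$ and $K_2=2K_1$. The two intervals of ranks $(K_i,2K_i)$ are disjoint and lie in the window. For $K\in\{K_1,K_2\}$, define *modified data* to be $l(E_k)$ for $k\le K$ and $\psi_z(E_k)$ for $k\ge2K$. Apply Lemma 2.2 with $\varepsilon=CMw\delta$, noting that $\sqrt K\le Ce^{-w/2}/\delta$. Outside $(K,2K)$, the true and modified data then differ in total variation by at most
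$$\eta=CMwe^{-w/2}+o(1).$$

Let $A_K$ be the event that no rank in $(K,2K)$ is read, at most one reading is of a window rank $\ge2K$, and $|T_n-\gamma-b\delta|\le N\delta$. Given $z$, it is determined by the seed and the data outside $(K,2K)$.

Consider the modified data, and fix the seed and an exponential sample in $G_n$. Only window ranks $\ge2K$ have values depending on $z$, since larger ranks have $E_k<s$. So the first such rank $k$ to be read does not depend on $z$. Its value is a function of $y=a+b(E_k-s)$, where $|E_k-s|\le2w$. On $A_K$, therefore, $T_n$ is a function of $y$ alone, or a constant if there is no such rank. Now $y$ ranges over an interval of length at most $3Mw$, and for each $y$ the event $A_K$ confines $b$ to an interval of length $2N$. So $A_K$ has conditional probability at most $6N/M$.

If at most one reading is in the window and the error is at most $N\delta$, then $A_{K_1}$ or $A_{K_2}$ occurs. For the true data with $z$ random, (2.2) thus gives
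$$P(\text{at most one reading is in the window})\le0.01+12N/M+2\eta+o(1).$$
This also bounds the probability that the first $m_n-1$ ranks miss the window. The latter event is determined by the seed and the values outside the window. On $G_n$, the modified values there (with $K=K_1$) do not depend on $z$. So replacing $z$ by $0$ changes its probability by at most $2\eta+o(1)$. Choose $M$ large, and then $w$.

## §3. Mean Squared Error of an Estimator Based on Six Order Statistics

For $F\in\mathcal H$, minimizing (1.2) gives
$$\mu_n\sim\frac{\gamma^2}{k_0}\Big(1+\frac1{2\alpha}\Big),\qquad k_0=\Big(\frac{\gamma^2(1+\alpha)^2n^{2\alpha}}{2\alpha^3D^2}\Big)^{1/(2\alpha+1)}. \tag{3.1}$$
We estimate $\alpha$ and $D$ at ranks where the bias dominates, following Hall and Welsh [11]. We then subtract the estimated bias, following Caeiro, Gomes and Pestana [4]. What is new is that the first task takes only four values. Fix $\eta>0$.

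*Round 1.* Read the ranks $k_1=\lfloor\sqrt n\rfloor$, $k_2=2k_1$ and $k_3=\lfloor ne^{-\sqrt L}\rfloor$. Let $\hat l$ be the line through $(t_{k_i},Y_{k_i})$, $i=1,2$, and let $\hat\gamma$ be its slope. Put
$$\rho_3=Y_{k_3}-\hat l(t_{k_3}),\qquad\tilde\alpha=-t_{k_3}^{-1}\log|\rho_3| .$$

*Round 2.* Read $k_4=\lfloor n^{1-1/j}\rfloor$, where $j=\lceil8\tilde\alpha+4\rceil$. Put
$$\rho_4=Y_{k_4}-\hat l(t_{k_4}),\qquad\hat\alpha=\frac{\log|\rho_3/\rho_4|}{t_{k_4}-t_{k_3}},\qquad\hat D=\rho_3e^{\hat\alpha t_{k_3}} .$$
Define $\hat k_0$ by substituting $\hat\gamma,\hat\alpha,\hat D$ in (3.1).

*Round 3.* Read $\hat k$ and $2\hat k$, and return $T_n$ truncated to $[0,L]$, where
$$\hat k=\Big\lceil\frac{\hat\alpha\,\hat k_0}{\eta(2\hat\alpha+1)(\log2)^2}\Big\rceil,\qquad T_n=\frac{Y_{\hat k}-Y_{2\hat k}-\hat D(1-2^{\hat\alpha})(\hat k/n)^{\hat\alpha}}{\log2}. \tag{3.2}$$
If a formula is undefined or a rank is out of range, return $0$. The estimator is scale invariant.

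**Theorem 3.1.** *For every $F\in\mathcal H$, we have $\hat k_0/k_0\to1$ a.s., and the $(6,3)$-estimator $T_n$ satisfies*
$$\lim_{n\to\infty}\frac{\mathbb E(T_n-\gamma)^2}{\mu_n(F)}=\eta .$$

**Proof.** We work on $G_n$, where all the $o$ and $O$ terms have nonrandom bounds. Put $b=\min(1/4,\alpha/2)$. For $i=1,2$ we have $Y_{k_i}-l(t_{k_i})=O(Ln^{-b})$. Hence $\hat\gamma\to\gamma$ and $\sup_{[0,L]}|\hat l-l|=O(L^2n^{-b})$. Uniformly for $k_1\le k\le k_3$, it follows that
$$Y_k-\hat l(t_k)=De^{-\alpha t_k}(1+o(1))+O(L^2n^{-b}). \tag{3.3}$$
At $k_3$ the last term is negligible, so $\tilde\alpha\to\alpha$. Thus $j$ is bounded. Since $\alpha/(8\alpha+4)\le b/2$, the last term is negligible at $k_4$ too. As $t_{k_4}-t_{k_3}\asymp L$, we obtain
$$\hat\alpha-\alpha=o(1/L),\qquad\hat D\to D,\qquad\hat k_0/k_0\to1 .$$
The Borel–Cantelli lemma gives the first assertion.

Let $K$ be the rank in (3.2) computed from the true parameters. Then $\hat k/K\to1$ and $e^{-\alpha t_K}\asymp K^{-1/2}$. So $R(E_k)-\hat De^{-\hat\alpha t_k}=o(K^{-1/2})$ for $k=\hat k$ and $k=2\hat k$. Hence, on $G_n$,
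$$T_n-\gamma=\frac{\gamma}{\log2}(E_{\hat k}-E_{2\hat k}-\log2)+o(K^{-1/2}).$$
By Lemma 2.1(d), replacing $\hat k$ by $K$ changes this by $o(K^{-1/2})$ in mean square norm. The variable $E_K-E_{2K}$ has mean $\log2+O(1/K)$ and variance $\sum_{i=K}^{2K-1}i^{-2}\sim1/(2K)$. The event $G_n^c$ contributes negligibly, by the truncation and Lemma 2.1(b). Therefore
$$\mathbb E(T_n-\gamma)^2\sim\frac{\gamma^2}{2K(\log2)^2}\sim\eta\mu_n .$$

## §4. The Least Number of Order Statistics for Hall's Class

**Theorem 4.1.** *Estimators that read at most $m_n$ values can attain the rate $n^{-\alpha/(2\alpha+1)}$ on $\mathcal H$*

(a) *in one round, if and only if $\liminf m_n/\log n>0$;*

(b) *in two rounds, if and only if $m_n\to\infty$;*

(c) *in three or more rounds, if and only if $m_n\ge6$ for all large $n$.*

**Proof.** Sufficiency in (a) is a case of Theorem 5.1(a) below, and in (c) it follows from Theorem 3.1. For (b), add to Round 1 of Section 3 all the ranks $\lfloor n^{1-1/j}\rfloor$ with $5\le j<m_n$. On $G_n$ they include $k_4$ for large $n$, so Round 2 can be omitted.

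For necessity, suppose that the rate is attained. Take a good ball in $\Theta_H$, with centre $(c_0,\gamma_0,\alpha_0,u_0)$, and take $w$ from Lemma 2.4. Since $|t^*-L/(2\alpha+1)|<1$, the window is contained in
$$V(\alpha)=\{k:|t_k-L/(2\alpha+1)|\le w+1\}.$$
Thus, for large $n$,
$$P_\theta(\text{the first }m_n-1\text{ ranks miss }V(\alpha))\le0.02\qquad(\theta\in B'). \tag{4.1}$$
Put $\alpha_j=\alpha_0+jA/L$. We fix $A$ so large that any fixed number of the sets $V(\alpha_0),V(\alpha_1),\dots$ are disjoint for large $n$.

**(a)** The law of the ranks does not depend on $\theta$. By varying $\alpha$ within $B'$ we obtain at least $L/C$ disjoint sets $V(\alpha)$. So (4.1) gives $m_n\ge0.98L/C$.

**(b)** Suppose that $m_n\le m$ along a subsequence. The first-round ranks depend only on the seed. Along a further subsequence, the vector of their values $t_k/L$, padded with zeros, converges in law in $[0,1]^m$. Choose $\varepsilon\in(0,1)$ so that the limit has a coordinate in $(0,\varepsilon]$ with probability less than $0.1$. For each $\varepsilon'\in(0,\varepsilon)$ and large $n$, with probability at least $0.9$ no first-round $t_k$ then lies in $[\varepsilon'L,\varepsilon L]$.

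Take the good ball inside $\{\alpha>1/\varepsilon\}$. Let $\beta$ be a smooth function, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. For $0\le j<2m$ put
$$\theta_j=\Big(c_0,\ \gamma_0,\ \alpha_j,\ u_0(t)-\frac{jAt}{L}\,\beta\Big(\frac t{4\varepsilon'L}\Big)\Big).$$
For small $\varepsilon'$ and large $n$ these points lie in $B'$. The functions $\psi_{\theta_j}$ coincide on $[0,2\varepsilon'L]$. By Lemma 2.2 with $K=\lceil n^{1-\varepsilon}\rceil$, the joint laws under $\theta_j$ and $\theta_0$ of the values with $t_k\notin[\varepsilon'L,\varepsilon L]$ differ by $O(n^{1/2-\alpha_0\varepsilon})+o(1)=o(1)$.

The seed and the first-round values determine all the ranks. Under $\theta_0$, therefore, each of the $2m$ disjoint sets $V(\alpha_j)$ is hit with probability at least $0.88-o(1)$. This is impossible with $m$ ranks.

**(c)** Suppose that $m_n\le5$ for infinitely many $n$, and consider only these $n$. We may assume that exactly five distinct ranks are read, one at a time. Let $\tau_1,\tau_2,\tau_3$ be the values of $E_k$ at the first three ranks, and put $\tau=\min\tau_i$. We show that $\tau$ must be of order $L$ in order to locate the window, and that this makes large values of $\alpha$ invisible.

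*Step 1: $\tau$ is of order $L$.* Put $g_j(t)=e^{-\alpha_jt-u_0(t)}$ for $0\le j\le4$. Choose an open square $Q_0$ around $(c_0,\gamma_0)$ and a closed interval $I$ around $1$, so small that for large $n$ all the functions
$$\psi(t)=c+\gamma t-Dg_j(t),\qquad(c,\gamma,D)\in Q_0\times I,$$
have parameters in $B'$. Let $Q\subset Q_0$ be any square. Write $P_j$ for the law with index $j$ and with $(c,\gamma,D)$ uniform on $Q\times I$. In this step the constants $C$ do not depend on $Q$, although the $o(1)$ terms may.

Fix the seed and the exponential sample. The first three values $y=(y_1,y_2,y_3)$ determine the first four ranks. For given ranks, $y$ is a linear function of $(c,\gamma,D)$. Its determinant $\Delta_j$ is, up to sign, the Vandermonde determinant of the $\tau_i$ times the divided difference $g_j[\tau_1,\tau_2,\tau_3]$. It is nonzero, because
$$g_j''=((\alpha_j+u_0')^2-u_0'')\,g_j>0 .$$
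Let $z_j(y)$ be the solution $(c,\gamma,D)$ of this linear system. Partitioning the $y$-space according to the ranks shows that, under $P_j$, $y$ has density
$$\frac{\mathbf 1\{z_j(y)\in Q\times I\}}{|Q\times I|\,|\Delta_j(y)|}. \tag{4.2}$$

We have $g_j[\tau_1,\tau_2,\tau_3]=\int g_j''\,b$, where the Peano kernel $b$ is a tent function on $[\tau,\max\tau_i]$. The ratio $b(t)/(t-\tau)$ is nonincreasing. So the mean of $t-\tau$ under the weight $b(t)e^{-\alpha_0t}$ is at most its mean under $(t-\tau)_+e^{-\alpha_0t}$, which is $2/\alpha_0$. Moreover, uniformly in $t$,
$$g_0''(t)\asymp e^{-\alpha_0t},\qquad g_j''(t)/g_0''(t)=e^{-jAt/L}(1+O(1/L)).$$
Consequently
$$|\Delta_j/\Delta_0-1|\le C(1+\tau)/L. \tag{4.3}$$

Let $\tau\le\varepsilon L$ with $\varepsilon$ small. Suppose that $z_0(y)=(c,\gamma,D)\in Q\times I$, and write $z_j(y)=(c',\gamma',D')$. Taking second divided differences gives $D'=D\Delta_0/\Delta_j$. By (4.3), $|D'-D|\le C\varepsilon+o(1)$, and $f=D'g_j-Dg_0$ satisfies
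$$|f(t)|+|f'(t)|\le C(1+t)e^{-\alpha_0t}/L\qquad(t\ge\tau).$$
The line $(c'-c)+(\gamma'-\gamma)t$ agrees with $f$ at the points $\tau_i$. By the mean value theorem, $|\gamma'-\gamma|\le C(1+\tau)e^{-\alpha_0\tau}/L$. Evaluating at $\tau$ then gives $|c'-c|\le C/L$.

Thus $z_j(y)\in Q\times I$, unless $z_0(y)$ lies in a boundary layer of $Q\times I$ of probability at most $C\varepsilon+o(1)$. From (4.1)–(4.3) we obtain
$$P_0(\tau\le\varepsilon L,\ \text{the first four ranks miss }V(\alpha_j))\le0.02+C\varepsilon+o(1).$$
Four ranks must miss one of five disjoint sets. Summing over $j$, we can fix a small $\varepsilon>0$, *not depending on $Q$*, such that
$$P_0(\tau>\varepsilon L)\ge0.8-o(1). \tag{4.4}$$

*Step 2: passage to Pareto laws.* Let $P_*$ be the law with $\psi=l$ and $(c,\gamma)$ uniform on $Q$. Fix the seed, the exponential sample and $D$. Then $(y_1,y_2)$ determines $\tau$. Under both $P_0$ and $P_*$, its density is $1/(|Q|\,|\tau_1-\tau_2|)$ on the set where the corresponding solution $(c,\gamma)$ lies in $Q$. If $\tau>\varepsilon L$, the two solutions differ by $O(Ln^{-\alpha_0\varepsilon})$. So (4.4) also holds for $P_*$. With $K=\lceil3n^{1-\varepsilon}\rceil$ we have $E_K<\varepsilon L$ on $G_n$, and hence
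$$P_*(\text{the first three ranks are at most }K)\ge0.8-o(1). \tag{4.5}$$

*Step 3: a contradiction at large $\alpha$.* By Lemma 2.3 there is a second good ball $B_2$ inside $\{(c,\gamma)\in Q_0,\ \alpha>1/\varepsilon\}$. Define $V(\alpha)$ now with the constant $w$ of $B_2$. Choose a square $Q$, a function $u$ and five distinct values of $\alpha$ such that $(c,\gamma,\alpha,u)\in B_2'$ whenever $(c,\gamma)\in Q$.

For each of these parameters, Lemma 2.2 shows that the law of $(Y_1,\dots,Y_K)$ is within $O(n^{1/2-\alpha\varepsilon})+o(1)=o(1)$ of its law when $\psi=l$. The event
$$\{\text{the first three ranks are at most }K,\ \text{and the first four miss }V(\alpha)\}$$
depends only on the seed and $(Y_1,\dots,Y_K)$. By (4.1) for $B_2$, its $P_*$-probability is at most $0.02+o(1)$. The five sets $V(\alpha)$ are disjoint for large $n$, so these five events cover the event in (4.5). This gives $0.8\le0.1+o(1)$, a contradiction.

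## §5. The Number of Order Statistics under Second Order Regular Variation

On $\mathcal S$, the slowly varying factor in the bias prevents exact extrapolation, and the right level has to be searched for.

**Theorem 5.1.** *Let $1\le r_n\le m_n$, and consider the condition*
$$\liminf_{n\to\infty}\frac{m_n}{r_n}(\log n)^{-1/r_n}>0. \tag{5.1}$$

(a) *If (5.1) holds, there are $(m_n,r_n)$-estimators with $\mathbb E(T_n-\gamma)^2=O(\mu_n(F))$ for every $F\in\mathcal S$.*

(b) *If (5.1) fails, no sequence of $(m_n,r_n)$-estimators attains the rate $\mu_n^{1/2}$ on $\mathcal S$, or even on its subclass with $\alpha=2$.*

*For fully sequential reading, (5.1) is equivalent to $\liminf m_n/\log\log n>0$.*

**Proof. (a)** We drop the index $n$. If $m/r\ge12$, put $r'=r$ and $q=\lfloor m/(3r)\rfloor-2$. Otherwise put $r'=\lfloor r/12\rfloor$ and $q=2$; in this case $L^{1/r}$ is bounded by (5.1), so $r$ is large. In both cases, for large $n$ and some constant $A\ge1$,
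$$3(q+2)r'\le m,\qquad Q:=\max(2,L^{1/r'})\le Aq .$$

For $t\in J=[\sqrt L,L]$ put $k=k(t)=\lceil ne^{-t}\rceil$ and $\Delta(t)=Y_k-2Y_{2k}+Y_{4k}$. In the first round, read $\Delta(\sqrt L)$ and put
$$\hat\sigma=\tfrac12+\max\{0,-L^{-1/2}\log|\Delta(\sqrt L)|\},$$
with $\hat\sigma=1/2$ if the logarithm is undefined. With $\varepsilon=1/(8A)$, define
$$\pi(t)=t+(1+\varepsilon)\,\hat\sigma^{-1}\log\big(1+\sqrt{k}\,|\Delta(t)|\big).$$
This is a prediction of $t^*$, designed to overshoot slightly.

Put $x_0=L/2$ and $h_i=LQ^{-i}$. In round $i=1,\dots,r'$, evaluate $\pi$ at $q+1$ equally spaced points of
$$J_i=J\cap[x_{i-1}-h_{i-1},\,x_{i-1}+h_{i-1}],$$
including its endpoints. The spacing is at most $2Ah_i$. Let $x_i$ be the point of $J_i$ nearest to the smallest of these values of $\pi$. Finally, let $\hat t$ be the point of the last grid nearest to $x_{r'}$. Return $(Y_k-Y_{2k})/\log2$ with $k=k(\hat t)$, truncated to $[0,L]$.

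Fix $F\in\mathcal S$, put $\Omega=\Omega(t^*)$, and work on $G_n$. Then $\hat\sigma\to\sigma=\alpha+1/2$. Let $\sqrt L\le t\le t^*$ and $x=t^*-t$. By (2.1), uniformly in $t$,
$$S(t):=(ne^{-t})^{1/2}e^{-\varphi(t)}=e^{(\sigma+o(1))x}.$$
The contribution of $R$ to $\Delta(t)$ is $R(t)((2^\alpha-1)^2+o(1))$. The contribution of $l$ is at most $C\Omega(1+x)/\sqrt k$ in absolute value. Hence $Z=\sqrt k|\Delta(t)|$ satisfies
$$S/C-C\Omega(1+x)\le Z\le CS+C\Omega(1+x).$$
It follows that $|\log(1+Z)-\log S|\le C+\log\Omega+\log(1+x)$. Therefore
$$\pi(t)-t^*=(\varepsilon+o(1))x+O(1+\log\Omega+\log(1+x)).$$
With $W=C(1+\log\Omega)\ge1$ and $C$ large, this gives
$$-W\le\pi(t)-t^*\le2\varepsilon(t^*-t)+W\qquad(\sqrt L\le t\le t^*). \tag{5.2}$$
For $t>t^*$ we trivially have $\pi(t)>t^*$.

If $t^*\in J_i$, some grid point lies in $[t^*-2Ah_i,t^*]$, and (5.2) yields $|x_i-t^*|\le h_i/2+W$. So $t^*\in J_{i+1}$ as long as $h_i\ge2W$. Now $t^*\in J_1=J$ and $h_{r'}\le1$. At the first $i\ge1$ with $h_i<2W$, we therefore have $|x_i-t^*|\le2W$. The later moves add up to at most $2h_i\le4W$. Thus
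$$|\hat t-t^*|\le6W+2A\le C(1+\log\Omega).$$

On $G_n$, the two final ranks satisfy $E_k\ge\min(t^*,\hat t-3)$. So for these ranks
$$|R(E_k)|\le C\delta_ne^{2\alpha|\hat t-t^*|},\qquad|E_k-t_k|\le C\Omega\,\delta_ne^{|\hat t-t^*|}.$$
Hence $|T_n-\gamma|\le C\delta_n\Omega^C$ on $G_n$. Lemma 2.1(c) and the truncation complete the proof of (a).

**(b)** Suppose that the rate is attained on $\Theta_S$. Take a good ball with centre $\theta_0$, and take $w$ from Lemma 2.4. We hide $t^*$ at a random point whose digits can be learned only by reading close to it.

Let $\Gamma(t)=2\varphi_0(t)+t-L$. Then $4.8\le\Gamma'\le5.2$, and the root of $\Gamma$ is $x_0\sim L/5$. Put $h_j=4^{-j}L/10$, and let $H$ be the largest integer with $h_H\ge w+1$. Then $4^H\ge L/C$. Let $\xi_1,\dots,\xi_H$ be independent and uniform on $\{0,1,2,3\}$. For a small $\kappa\le1/12$ put
$$x_j=x_{j-1}+\kappa h_{j-1}\xi_j,\qquad I_j=[x_j-h_j,x_j+h_j].$$
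Then $I_j$ lies in the middle half of $I_{j-1}$. With $\beta$ as in Section 4, add to $u_0$ the function
$$f=\sum_{j=1}^Hf_j,\qquad f_j(t)=-\tfrac12\big(\Gamma(x_j)-\Gamma(x_{j-1})\big)\,\beta\Big(\frac{t-x_{j-1}}{h_{j-1}}\Big).$$
Each $f_j$ vanishes outside $I_{j-1}$ and is constant on its middle half. So at any point at most one $f_j$ has a nonzero first or second derivative, and $\|f\|\le C\kappa$. For small $\kappa$ the new parameter lies in $B'$. Since $2f(x_H)=-\Gamma(x_H)$, it has $t^*=x_H$. By Lemma 2.4,
$$P(E_k\in I_H\text{ for some rank }k\text{ that is read})\ge0.98-o(1). \tag{5.3}$$

Fix the seed and the exponential sample, and let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$. Put $\nu_0=0$. Let $\nu_i$ be the least $j\in[\nu_{i-1},H]$ such that $I_j$ contains none of the points $E_k$ read in round $i$. Put $\nu_i=H$ if there is no such $j$.

Outside $I_j$, the function $f$ depends only on $\xi_1,\dots,\xi_j$. By induction, $\nu_i$ is a stopping time, and the values read in the first $i$ rounds are $\mathcal F_{\nu_i}$-measurable. Hence the ranks of round $i$, and their number $b_i$, are $\mathcal F_{\nu_{i-1}}$-measurable.

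Given $\mathcal F_j$, the point $x_{j+a}$ is uniform on $4^a$ points with spacing $4\kappa h_{j+a}$. So a given point lies in $I_{j+a}$ with conditional probability at most $C4^{-a}$. Therefore
$$P(\nu_i-\nu_{i-1}>a\mid\mathcal F_{\nu_{i-1}})\le\min(1,Cb_i4^{-a}).$$
Multiplying by $2^a$ and summing over $a\ge0$, we get
$$\mathbb E(2^{\nu_i-\nu_{i-1}}\mid\mathcal F_{\nu_{i-1}})\le C_1\sqrt{1+b_i}.$$
Consequently $\mathbb E\big[2^{\nu_r}\prod_{i\le r}(C_1\sqrt{1+b_i})^{-1}\big]\le1$. Since $\sum b_i\le m$, we have $\prod(1+b_i)\le(2m/r)^r$. Markov's inequality now gives
$$P(\nu_r=H)\le2^{-H}C_1^r(2m/r)^{r/2}\le C\Big(2C_1^2\,\frac mr\,L^{-1/r}\Big)^{r/2}.$$
If (5.1) fails, the right side tends to $0$ along a subsequence. But the event in (5.3) implies $\nu_r=H$. This is a contradiction.

## §6. The Number of Order Statistics When the Remainder Is Only Bounded

On $\mathcal W_\alpha$ a change of slope can be hidden at any level, so the search of Section 5 is no longer available.

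**Theorem 6.1.** (a) *There are two-round estimators, not depending on $\alpha$, that read $O(\log n/\log\log\log n)$ values and attain the rate $(\log\log n/n)^{\alpha/(2\alpha+1)}$ on $\mathcal W_\alpha$ for every $\alpha>0$.*

(b) *If $\liminf m_n\log\log\log n/\log n=0$, no sequence of estimators reading at most $m_n$ values attains these rates for every $\alpha$, whatever the number of rounds.*

**Proof. (a)** We use Lepski's method [14], as in [2, 5], after a round of screening. Put
$$P_i=(Y_{2^i}-Y_{2^{i+1}})/\log2\quad(L\le2^i\le n/2),\qquad h=\lfloor\tfrac12\log_2\lambda\rfloor .$$
Call such an index *coarse* if it is a multiple of $h$. In the first round, read $P_j$ for all coarse $j$, and also $\hat\gamma$ of Section 3. For coarse $J$ let
$$A_J=\{\text{coarse }j<J:\ |P_j-P_{j'}|>\lambda^{1/4}2^{-j/2}\text{ for some coarse }j'\in(j,J]\}.$$
Let $J_0$ be the largest coarse $J$ with $|A_J|\le L/h^2$. In the second round, read $P_i$ for all $j\in A_{J_0}$ and $j<i<j+h$. The total number of values read is $O(L/h)$.

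Call a coarse $J\le J_0$ *acceptable* if
$$|P_i-P_J|\le15\hat\gamma(\lambda2^{-i})^{1/2}\quad\text{for all the }P_i\text{ read with }i\le J .$$
The smallest coarse index is acceptable. Return $T_n=P_{\hat J}$, where $\hat J$ is the largest acceptable index.

Fix $F\in\mathcal W_\alpha$. Then $\hat\gamma\to\gamma$ in probability. By Lemma 2.1(a), with probability tending to one, $|E_k-t_k|\le2\sqrt{\lambda/k}$ for all powers of two $k\ge L$. We work on this event. For $2^i\le n/L$, the contribution of $R$ to $P_i$ is at most $C_F(2^i/n)^\alpha$. Let $i^*$ be the largest $i$ for which this bound is at most $\gamma(\lambda2^{-i})^{1/2}$, and put
$$\delta=(\lambda2^{-i^*})^{1/2}\asymp(\lambda/n)^{\alpha/(2\alpha+1)}.$$
With $M_i=\max_{k\ge2^i}|E_k-t_k|$, we have for $i\le i^*$
$$|P_i-\gamma|\le3\gamma M_i+\gamma\delta,\qquad|P_i-\gamma|\le7\gamma(\lambda2^{-i})^{1/2}. \tag{6.1}$$

Let $j^*$ be the largest coarse index not exceeding $i^*$. All but at most four coarse $j\le j^*$ satisfy $\delta\le2^{-j/2}$. For these $j$, (6.1) shows that $j\in A_{j^*}$ forces $M_j\ge\lambda^{1/4}2^{-j/2}/C$. This has probability $O(\lambda^{-1/2})$ by Lemma 2.1(b). So
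$$|A_{j^*}|=O_P(1+L\lambda^{-1/2}/h)=o_P(L/h^2).$$
With probability tending to one, therefore, $j^*\le J_0$, and $j^*$ is acceptable by (6.1). Hence $\hat J\ge j^*$.

Since $\lambda^{1/4}2^{-j^*/2}\le\delta$, (6.1) gives $P_{j^*}-\gamma=O_P(\delta)$. If $\hat J=j^*$, or if $j^*\notin A_{J_0}$, then $|T_n-P_{j^*}|\le\delta$. In the remaining case $P_{i^*}$ has been read and $i^*<\hat J$. Then $|T_n-P_{i^*}|\le15\hat\gamma\delta$ and $|P_{i^*}-\gamma|\le7\gamma\delta$. In every case $T_n-\gamma=O_P(\delta)$.

**(b)** Suppose that the rates are attained, and take a good ball $B$ in $\Theta_W$. After shrinking and recentring it, we may assume that its centre $(c,\gamma,\alpha_0,u_0)$ has $u_0$ of compact support. The corresponding function $\psi_0$ equals $l$ for large $t$. For all $\alpha$ in an interval around $\alpha_0$, the same $\psi_0$ is represented by the point $(c,\gamma,\alpha,e^{(\alpha-\alpha_0)t}u_0)$ of $B'$.

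For such $\alpha$ put $t^\circ=(L-\log\lambda)/(2\alpha+1)$ and $\delta=e^{-\alpha t^\circ}$. Then $\delta=(\lambda/n)^{\alpha/(2\alpha+1)}$ and $ne^{-t^\circ}=\lambda/\delta^2$. With $\chi$ as in Lemma 2.4 and $s=t^\circ-w$, let
$$\tilde\psi(t)=\psi_0(t)+3N\delta(t-s)\chi(t-s).$$
Its tail index is $\gamma+3N\delta$. Its parameter $c$ differs from that of $\psi_0$ by $o(1)$, and its function $u$ differs by $-3N\delta e^{\alpha t}(t-s)(1-\chi(t-s))$, which has norm at most $CNe^{-w}$. For a large fixed $w$ and large $n$, it therefore lies in $B$.

Let $V=\{k:s-1\le t_k\le t^\circ+2\log\lambda\}$. By varying $\alpha$ we obtain at least $L/(C\log\lambda)$ disjoint sets $V$. Along a subsequence on which $m_n\log\lambda/L\to0$, we can thus choose $\alpha=\alpha_n$ so that $V$ is hit with probability $o(1)$ under $\psi_0$.

On $G_n$, the values with $t_k<s-1$ are the same under $\psi_0$ and $\tilde\psi$. Apply Lemma 2.2 with $K=\lceil1/(\lambda\delta^2)\rceil$ and $\varepsilon=C\delta\log\lambda$. The joint laws of all values outside $V$ then differ by $O(\lambda^{-1/2}\log\lambda)+o(1)=o(1)$. The event
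$$\{V\text{ is not hit and }T_n<\gamma+2N\delta\}$$
depends only on these values and the seed. By (2.2), it has probability at least $0.99-o(1)$ under $\psi_0$, and at most $0.01$ under $\tilde\psi$. This is a contradiction.

## §7. Comparison of the Estimators and of the Classes

On $\mathcal H$, minimizing the expressions (4.1) and (5.1) of [16] shows that the ratio of the optimal asymptotic mean squared errors of $\widehat P_{n,d}$ and $\widehat H_n$ is
$$\Big(\frac{d-1}{(\log d)^2}\Big)^{\frac{2\alpha}{2\alpha+1}}\Big(\frac{(1+\alpha)(1-d^{-\alpha})}{\alpha\log d}\Big)^{\frac2{2\alpha+1}} .$$
This differs from the ratio printed in [16, §6], where the last factor in the minimum for $\widehat H_n$ should read $1+1/(2\alpha)$. For $d=2$ and $\alpha=1$ the ratio is $(\log2)^{-2}\approx2.08$, whatever the value of $\gamma$. So the advantage over Hill's estimator reported there does not occur.

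Theorems 3.1 and 4.1 show that the underlying idea is nevertheless right. A bounded number of order statistics can beat the optimally tuned Hill estimator at every $F\in\mathcal H$, with no knowledge of the parameters, and the least such number is six. This is a comparison at each fixed $F$. It is not a minimax statement (see [3] for the distinction), and we make no claim about small samples.

The least number of order statistics for each class is as follows, with $\alpha>0$ unknown.

| Class | Rate | Reading | Number needed |
|---|---|---|---|
| $\mathcal H$ | $\mu_n^{1/2}$ | one round | order $\log n$ |
| $\mathcal H$ | $\mu_n^{1/2}$ | two rounds | any $m_n\to\infty$ |
| $\mathcal H$ | $\mu_n^{1/2}$ | three or more rounds | exactly $6$ |
| $\mathcal S$ | $\mu_n^{1/2}$ | $r$ rounds, $r$ fixed | order $(\log n)^{1/r}$ |
| $\mathcal S$ | $\mu_n^{1/2}$ | sequential | order $\log\log n$ |
| all $\mathcal W_\alpha$ | $(\log\log n/n)^{\alpha/(2\alpha+1)}$ | two or more rounds | order $\log n/\log\log\log n$ |

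The three standard assumptions give the same power of $n$ in the rate, but they differ widely in how much of the sample has to be read.
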